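\documentclass[nofootinbib,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newenvironment{remark}{\par\medskip\noindent{\bf Remark.\ }\it}{\par\medskip}

\newcommand{\Var}{\mathrm{Var}}
\newcommand{\mbf}{\mathbf}
\newcommand{\avg}[1]{\langle #1 \rangle}

\begin{document}

\title{A Short Proof that Mode Updates Decrease the Energy Variance of Restricted Boltzmann Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Restricted Boltzmann machines (RBMs) can be trained with weight updates built from their ground state (mode). The stability theorem for this method, due to Manukian, Pei, Bearden and Di Ventra, gives a range of learning rates for which a mode update decreases the variance of the energy over all states, and identifies the best rate. Here, we prove the full theorem in a few lines: the variance is the sum of the squared weights, so it suffices to expand a square. The same calculation covers approximate modes and any network connectivity. It also gives the exact optimal rate in the presence of biases, where the original argument is only approximate.
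\end{abstract}

\maketitle

Boltzmann machines~\cite{ackley} represent a probability distribution through an energy function on binary nodes. Their likelihood gradient contains an average over the model distribution, which is costly to evaluate even in the restricted, bipartite case (RBMs). It is usually estimated with a short Markov chain~\cite{hinton}.

In {\it mode training}, introduced by Manukian, Pei, Bearden and Di Ventra~\cite{mode}, this average is occasionally replaced by its value at the ground state. The method has since been applied to deep Boltzmann machines~\cite{deep} and to quantum state tomography~\cite{tomography}. Its learning rate is based on the theorem ``Decrease in Energy Variance'' in the appendix of Ref.~\onlinecite{mode}. For an $n\times m$ RBM with ground state energy $E_0$, the theorem says that a mode update with learning rate $0<\gamma<-2E_0/(nm)$ lowers the variance of the energy, and lowers it most at $\gamma=-E_0/(nm)$.

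The original proof, which is the only one we know of, gauges the RBM and introduces a pseudometric on its states. Two propositions then give the average energy and the energy change at each distance from the ground state. Finally, the variance of the distance is combined with these through the law of total variance. We show that all of these steps can be dropped by computing the variance directly from the weights.

Both ingredients of our proof are standard. The first is that the variance of a function of uniform spins is the sum of its squared non-constant Fourier coefficients (Parseval's identity; see Chapter~1 of Ref.~\onlinecite{odonnell}). A closed form for the variance of quadratic objectives in $\{0,1\}$ variables appears in Ref.~\onlinecite{lee}. The second is the change in the Frobenius norm of a matrix when a rank-one term is subtracted, which underlies the semidiscrete decomposition~\cite{oleary,kolda} and the cut decomposition~\cite{frieze}. The closest statement is that of Riasanovsky and El Kazdadi (Section~3.2 of Ref.~\onlinecite{signed}), who record the decrease in the squared norm for $\pm1$ vectors at the optimal step size. Our contribution is the observation that these two facts together give the theorem of Ref.~\onlinecite{mode}. We derive both in the proof, which therefore relies on no cited result.

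Section~\ref{setup} defines the mode update and the energy variance, and Section~\ref{main} states and proves the theorem. Section~\ref{conclusions} summarizes what else the calculation gives, with the details left to the Appendix.

\section{Mode Updates of an RBM}\label{setup}

We work in the setting of the original theorem. An unbiased $n\times m$ RBM has visible nodes $\mbf{v}\in\{-1,1\}^n$, hidden nodes $\mbf{h}\in\{-1,1\}^m$, arbitrary real weights $W_{ij}$, and energy
\begin{equation}
E(\mbf{v},\mbf{h})=-\sum_{ij}W_{ij}v_ih_j .
\end{equation}
We write $\avg{\cdot}$ for the {\it uniform} average over all $2^{n+m}$ states, and $\Var(E)=\avg{E^2}-\avg{E}^2$ for the energy variance.

\begin{definition}[Mode Update]
Let $\{\mbf{v}^*,\mbf{h}^*\}$ be any state of minimal energy, and let
\begin{equation}
E_0=-\sum_{ij}W_{ij}v_i^*h_j^*
\end{equation}
be that energy. The {\bf mode update} with learning rate $\gamma$ replaces the weights by
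\begin{equation}
\label{update}
W'_{ij}=W_{ij}-\gamma\,v_i^*h_j^* .
\end{equation}
We denote the energy function of the updated RBM by $E'$.
\end{definition}

\begin{remark}
Ref.~\onlinecite{mode} writes this update after relabeling the states so that $v_i^*=h_j^*=1$, which does not affect the variance. Both there and here, the theorem concerns the model term of the training rule, with the data term left out.
\end{remark}

\section{Stability of Mode Updates}\label{main}

\begin{theorem}[Decrease in Energy Variance]
\label{thm}
A mode update strictly decreases the energy variance if and only if
\begin{equation*}
0<\gamma<-\frac{2E_0}{nm}.
\end{equation*}
The largest decrease is $E_0^2/(nm)$, and it is attained exactly at $\gamma=-E_0/(nm)$.
\end{theorem}

\begin{proof}
Under the uniform average, the nodes are independent signs of mean zero. Hence $\avg{v_ih_j}=0$ and $\avg{v_ih_j\,v_kh_l}=\delta_{ik}\delta_{jl}$, so for any weights
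\begin{equation}
\label{parseval}
\avg{E}=0,\qquad \Var(E)=\sum_{ij}W_{ij}^2 .
\end{equation}
Applying this to the updated weights, and using $(v_i^*h_j^*)^2=1$, we obtain
\begin{equation}
\label{square}
\begin{split}
\Var(E')&=\sum_{ij}\big(W_{ij}-\gamma\,v_i^*h_j^*\big)^2\\
&=\Var(E)+2E_0\gamma+nm\,\gamma^2 .
\end{split}
\end{equation}
The change $2E_0\gamma+nm\,\gamma^2$ is an upward parabola with roots $0$ and $-2E_0/(nm)$, the latter being non-negative since $E_0\le\avg{E}=0$. It is negative exactly between these roots, and takes its minimum, $-E_0^2/(nm)$, at their midpoint.
\end{proof}

\begin{remark}
The range of learning rates is empty only when all weights vanish. Otherwise, by Eq.~(\ref{parseval}), the energy has mean zero and positive variance, so $E_0<0$.
\end{remark}

\section{Conclusions}\label{conclusions}

We have proved the variance theorem of Ref.~\onlinecite{mode} for all sizes and all weights by expanding the square in Eq.~(\ref{square}). Since this equation is an identity, it also shows that the range of learning rates cannot be enlarged.

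The Appendix draws two further consequences. First, the proof holds for any connectivity once $nm$ is replaced by the number of parameters. In particular, the optimal rate for a biased RBM is exactly $-E_0/(nm+n+m)$. Second, repeated mode updates of an unbiased RBM drive the variance to zero geometrically.

Like the original theorem, these statements do not address the KL divergence reached when the data term is included. The correspondence between joint and marginal modes, also studied in Ref.~\onlinecite{mode}, is a separate question and is not used here.

\appendix

\section{Extensions of the Variance Identity}

Nothing in this appendix is needed for Theorem~\ref{thm}.

\subsection{Biases and Approximate Modes}

Consider $N$ spins, $\mbf{s}\in\{-1,1\}^N$, and a family $\mathcal{F}$ of $K\ge1$ distinct non-empty subsets of $\{1,\dots,N\}$. We set $s_A=\prod_{i\in A}s_i$ and
\begin{equation*}
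E(\mbf{s})=-\sum_{A\in\mathcal{F}}\theta_A s_A .
\end{equation*}
Singletons carry biases and pairs carry weights, so this form includes restricted, deep and fully connected Boltzmann machines. Averages are again uniform over all states.

\begin{proposition}[General Update]
\label{general}
Let $\tilde{\mbf{s}}$ be any state, with energy $\tilde{E}$. Under the update $\theta'_A=\theta_A-\gamma\,\tilde{s}_A$ for all $A\in\mathcal{F}$,
\begin{equation*}
\Var(E')-\Var(E)=2\tilde{E}\gamma+K\gamma^2 .
\end{equation*}
If $\tilde{E}<0$, the variance therefore decreases exactly for $0<\gamma<-2\tilde{E}/K$. The largest decrease is $\tilde{E}^2/K$, at $\gamma=-\tilde{E}/K$.
\end{proposition}

\begin{proof}
A non-empty product of distinct spins has mean zero. Since $s_As_B$ is the product over the symmetric difference of $A$ and $B$, we have $\avg{s_A}=0$ and $\avg{s_As_B}=\delta_{AB}$ for $A,B\in\mathcal{F}$. Thus $\Var(E)=\sum_A\theta_A^2$, and
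\begin{equation*}
\begin{split}
\Var(E')&=\sum_A(\theta_A-\gamma\,\tilde{s}_A)^2\\
&=\Var(E)+2\tilde{E}\gamma+K\gamma^2 . \qedhere
\end{split}
\end{equation*}
\end{proof}

\begin{remark}
An RBM with $\pm1$ nodes, whose biases are updated along with its weights, has $K=nm+n+m$. For this case, Ref.~\onlinecite{mode} treats the biases as ghost spins and arrives at the approximate rate $-E_0/[(n+1)(m+1)]=-E_0/(K+1)$. By Proposition~\ref{general}, this rate lowers the variance by
\begin{equation*}
\frac{E_0^2}{K}\Big[1-\frac{1}{(K+1)^2}\Big],
\end{equation*}
so it loses only a fraction $1/(K+1)^2$ of the optimal decrease.
\end{remark}

\subsection{Repeated Updates}

We return to the unbiased RBM. The following bound is the analogue of the linear convergence of the semidiscrete decomposition~\cite{kolda}.

\begin{proposition}[Geometric Decay]
Fix $0<\epsilon<2$. Apply mode updates repeatedly, each with $\gamma=-\epsilon E_0/(nm)$, where $E_0$ is the current ground state energy. Then the energy function $E^{(t)}$ after $t\ge1$ updates satisfies
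\begin{equation*}
\Var(E^{(t)})\le\Big[1-\frac{\epsilon(2-\epsilon)}{nm}\Big]^t\,\Var(E^{(0)}).
\end{equation*}
In particular, the weights tend to zero, and the joint distribution $p\propto e^{-E^{(t)}}$ tends to the uniform distribution on all states.
\end{proposition}

\begin{proof}
Since $E(-\mbf{v},\mbf{h})=-E(\mbf{v},\mbf{h})$, every energy lies in $[E_0,-E_0]$, and so $\Var(E)\le E_0^2$. By Eq.~(\ref{square}), one update gives
\begin{equation*}
\begin{split}
\Var(E')&=\Var(E)-\frac{\epsilon(2-\epsilon)}{nm}\,E_0^2\\
&\le\Big[1-\frac{\epsilon(2-\epsilon)}{nm}\Big]\Var(E).
\end{split}
\end{equation*}
The factor in brackets lies in $[0,1)$, and the bound follows by induction. The weights then tend to zero by Eq.~(\ref{parseval}), and hence so does the energy of every state.
\end{proof}

\end{document}
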